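# Inverse Contextual Bandits without a Known Burn-In: The Exact Price of Competing with the Best Suffix

Claude

*Autonomous unpublished manuscript*

## Abstract

An observer who sees a contextual bandit learner's actions, but not its rewards, can discard a burn-in period and imitate the rest of the log. The best burn-in depends on the learner's regret, which the observer cannot measure. We determine what this costs for linear rewards in dimension $d$ and a log of $N$ rounds. In fixed dimension, the optimal competitive ratio against the guarantee of the best suffix in hindsight tends to exactly $d$. More generally, if that guarantee charges $B/L$ for estimation on a suffix of length $L$, the ratio is essentially $\min\{d,\lfloor\log_B N\rfloor\}$. The upper bound holds for every learner, without a reward gap or a noise condition, and a polynomial-time variant increases the ratio by only one. Our observer reconciles all candidate suffixes at once. Choosing a single cutoff from the data and fitting it in the usual way can lose a factor of order $\sqrt N/B$, already for $d=2$.

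## 1 Introduction

The log of a bandit algorithm records an agent that is still learning, so its late decisions are usually worth more than its early ones. Kong, Zhang and Shen [1] build on this with *suffix imitation*: a reward-free observer drops the first $T$ rounds and fits a policy to the remaining ones. Their analysis exposes a trade-off in $T$ between the quality and the quantity of the data. Their experiments compare the rule $T=N^{0.9}$ with an *oracle burn-in*, which tries many cutoffs and keeps the best. This oracle needs the true parameter in order to score a cutoff.

We ask how close an observer can come to the oracle using only the log. No fixed schedule suffices, since the learner may make its decisive improvement at any time. The usual methods for selecting a window from data do not apply either, because they evaluate a known loss on recent observations. Here the loss itself is hidden, and one log can call for a long suffix under one reward parameter and a short suffix under another.

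The obstacle can be described simply. When the learner changes its behavior on a rare group of contexts, the change may be a discovery or an experiment that failed. If the group does not appear again, the observer cannot tell which, and it has to copy the change to stay competitive. The learner pays for one experiment at a time, whereas the observer inherits all of them. We show that up to $d$ such costs can be forced on the observer, and no more.

Our contributions are the following.

- We give an observer that competes with all candidate suffixes simultaneously. It pays the learner's regret once for each candidate no longer than the comparator, and at most $d$ times in total (Theorem 1). A polynomial-time version pays once more (Theorem 2).
- We prove a matching lower bound with two arms and a deterministic learner known to the observer (Theorem 3). Together these results give the price of an unknown burn-in with its leading constant (Corollary 1).
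- We show that data-driven cutoff selection is polynomially worse (Proposition 1).

## 2 Related Work

**Learning from a learner.** Earlier work uses an evolving agent's actions to recover its reward [2, 3], the trajectory of its behavior [4], or its internal estimates [5]. Our model and our performance measure come from [1]. That paper fixes the cutoff in advance and assumes that, after it, the learner is correct with probability above $1/2$ on every context. Under this Massart condition an observer can remove the learner's errors. We make no such assumption and measure the observer against the learner's own regret.

**Inverse optimization and imitation.** For a fixed batch of demonstrations, much is known. Sakaue et al. [6] bound the shortfall against an agent with total suboptimality $\Delta$ over $L$ rounds by $O(d\log L+\sqrt{\Delta d\log L})$, and give an online-to-batch conversion. For optimal demonstrations, the online regret has since been reduced to $O(d)$ [7, 8] and $O(\sqrt d)$ [9]. These results describe what can be achieved once a suffix is given, and do not address which suffix to trust. We borrow the suboptimality loss from [10] and feature matching by a softmax policy from [11, 12].

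**Adaptive windows.** With an observable loss, the best window under drift can be selected up to constant or logarithmic factors [13, 14, 15]. Similar results hold for data sources ranked by relevance [16, 17], and [17] likewise measures the cost of adaptation against an oracle. As in Lepski's method [18], we intersect one constraint set per scale. Our sets must serve every possible reward parameter at once, and the main work is to find how wide they must be for the intersection to be nonempty. To our knowledge, neither the adaptive guarantee nor its price was known in the reward-free setting.

## 3 Preliminary

### 3.1 Linear Contextual Bandits

A context $X$ is a list of at most $K$ feature vectors in the Euclidean unit ball of $\mathbb R^d$, one for each arm. The contexts $X_1,\dots,X_N$ are i.i.d. from an unknown distribution $\mathcal D$. An arm with feature $x$ has mean reward $\langle x,\theta^*\rangle$, where $\|\theta^*\|\le1$. Throughout, $N\ge55$, $d<N$ and $2\le K\le e^N$. Write
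$$h_X(\theta)=\max_{x\in X}\langle x,\theta\rangle .$$
The *predictive regret* of a possibly randomized policy $\pi$ is
$$\rho(\pi)=\mathbb E_{X\sim\mathcal D,\;x\sim\pi(X)}\big[h_X(\theta^*)-\langle x,\theta^*\rangle\big].$$
For a function $f$ of the context, let $Pf=\mathbb E_{\mathcal D}f$ and $P_Lf=\frac1L\sum_{t>N-L}f(X_t)$.

### 3.2 Inverse Contextual Bandits

**The Learner.** In round $t$ the learner picks $\hat x_t\in X_t$ by an arbitrary rule based on $X_t$ and its history $\mathcal F_{t-1}$, which includes rewards. If the parameter were $\theta$, its regret in that round would be
$$\Delta_t(\theta)=h_{X_t}(\theta)-\langle\hat x_t,\theta\rangle\in[0,2\|\theta\|].$$
This function is positively homogeneous and subadditive. The *learning curve* is $\varepsilon_t=\mathbb E[\Delta_t(\theta^*)\mid\mathcal F_{t-1}]$, the predictive regret of the learner's current rule. Put
$$\bar\varepsilon(L)=\frac1L\sum_{t>N-L}\varepsilon_t,\qquad \eta(L)=\max_{n\le L}\bar\varepsilon(n).$$
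When the learning curve is non-increasing, $\eta(L)=\bar\varepsilon(L)$. In general $\eta(L)\le\max_{t>N-L}\varepsilon_t$, so $\eta$ is a regret analogue of the post burn-in error level in [1].

**The Observer.** The observer sees $(X_t,\hat x_t)_{t\le N}$ and returns a policy $\tilde\pi$. Imitating the last $L$ rounds guarantees regret about $\bar\varepsilon(L)+\tilde O(d/L)$; see (3) below. This motivates our benchmark.

**Definition 1 (Price of an unknown burn-in).** For $B\ge1$, let
$$\mathrm{OPT}_B=\min_{1\le L\le N}\Big\{\eta(L)+\frac BL\Big\},\qquad A(d,N,B)=\inf_{\text{observer}}\ \sup_{\mathcal D,\,\theta^*,\,\text{learner}}\mathbb E\Big[\frac{\rho(\tilde\pi)}{\mathrm{OPT}_B}\Big].$$

The maximum in $\eta$ is needed for learners that deteriorate. Take $d=1$, $X=\{0,1\}$, and a learner that switches from $0$ to $1$ for the last $\lceil\sqrt N\rceil$ rounds. Under either of $\theta^*=\pm1$, some $L$ has $\bar\varepsilon(L)+B/L=O(B/\sqrt N)$. Yet the regrets of any policy under these two parameters sum to $1$.

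## 4 Multi-Suffix Imitation

Fix $\gamma\in(0,1]$ and $\delta\in(0,1)$, and set
$$k=\Big\lceil\frac2\gamma\log\frac{4N^2}\delta\Big\rceil,\qquad \kappa=\frac{C_0\,d\log(N/\delta)}{\gamma}.$$
The absolute constant $C_0\ge1$ is large enough that Lemma 1 below holds and $\kappa\ge8(d+1)k$.

### 4.1 Fitting a Policy to a Feature Mean

The softmax policy $\pi_w$ picks $x\in X$ with probability proportional to $e^{\langle x,w\rangle}$. Let $\bar x_w(X)$ be its mean feature and let $f_w(X)=h_X(\theta^*)-\langle\bar x_w(X),\theta^*\rangle$, so that $\rho(\pi_w)=Pf_w$.

The feature means attainable on the last $L$ contexts form the polytope $M_L=\frac1L\sum_{t>N-L}\operatorname{conv}X_t$. For $\mu\in M_L$, let $\mathrm{Fit}_L(\mu)$ be a minimizer of the convex function
$$w\mapsto\frac1L\sum_{t>N-L}\log\sum_{x\in X_t}e^{\langle x,w\rangle}-\langle\mu,w\rangle+\frac{\|w\|}N .$$
This function is at least $\|w\|/N$, and its value at $0$ is at most $\log K\le N$. Hence a minimizer exists. By these bounds and first-order optimality, it satisfies
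$$\|w\|\le N^2,\qquad\|P_L\bar x_w-\mu\|\le1/N.\tag{1}$$
In particular, $w_L=\mathrm{Fit}_L\big(\frac1L\sum_{t>N-L}\hat x_t\big)$ is penalized softmax regression on the suffix of length $L$.

### 4.2 Observer's Algorithm

Write $M=M_N$, and let $H(\theta)=\frac1N\sum_th_{X_t}(\theta)$ be its support function. A policy with feature mean $\mu\in M$ has regret $H(\theta)-\langle\mu,\theta\rangle$ on the logged contexts if the parameter is $\theta$.

The observer compares this with the learner's *trimmed regret* $\tau_L(\theta)$. To compute it, take the values $\Delta_t(\theta)$ for $t>N-L$, delete the $k$ largest (all of them if $L\le k$), and divide the remaining sum by $L$. Let $S_d$ denote the sum of the $d$ largest entries of a list, or of all entries if there are fewer than $d$.

> **Algorithm 1: Multi-Suffix Imitation**
>
> **Input:** the log and candidate lengths $L_1<\dots<L_J\le N$.
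>
> 1. Define the tolerances
> $$b_j(\theta)=(1+\gamma)^2S_d\big(\tau_{L_1}(\theta),\dots,\tau_{L_j}(\theta)\big)+\frac{6\kappa\|\theta\|}{L_j}.$$
> 2. Find $\mu\in M$ such that
> $$H(\theta)-\langle\mu,\theta\rangle\le b_j(\theta)\quad\text{for all }\theta\in\mathbb R^d,\ j\le J.\tag{2}$$
> If there is none, take any $\mu\in M$.
> 3. **Return** $\tilde\pi=\pi_w$ with $w=\mathrm{Fit}_N(\mu)$.

The algorithm never decides when the burn-in ended. For each $\theta$, the strongest constraint in (2) comes from the suffix best suited to that $\theta$.

## 5 Provable Guarantees for the Observer's Policy

**Concentration.** The central quantity is the *conflict* between two parameters on a context,
$$g_{\theta,\phi}(X)=h_X(\theta)+h_X(\phi)-h_X(\theta+\phi).$$
It depends on the context alone. Nevertheless, whatever the learner plays,
$$g_{\theta,\phi}(X_t)=\Delta_t(\theta)+\Delta_t(\phi)-\Delta_t(\theta+\phi).$$
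Moreover $0\le g_{\theta,\phi}\le2\|\theta\|$ for every $\phi$, since $h_X$ is subadditive and $1$-Lipschitz.

**Lemma 1.** *With probability at least $1-\delta$, the following hold for all $L\le N$.*

*(a) For all $\|\theta\|,\|\phi\|\le1$,*
$$P_Ng_{\theta,\phi}\le(1+\gamma)^2P_Lg_{\theta,\phi}+\kappa\big(\|\theta\|/L+N^{-2}\big).$$

*(b) For all $\|w\|\le N^2$, both $Pf_w\le(1+\gamma)P_Lf_w+\kappa/L$ and $P_Lf_w\le(1+\gamma)Pf_w+\kappa/L$.*

*(c) $\tau_L(\theta^*)\le(1+\gamma)\bar\varepsilon(L)+1/N$.*

The proof is in Appendix A.1. As a first consequence, (1) gives $P_Lf_{w_L}\le\tau_L(\theta^*)+2k/L+1/N$. Parts (b) and (c) then yield
$$\rho(\pi_{w_L})\le(1+\gamma)^2\bar\varepsilon(L)+2\kappa/L\quad\text{for all }L.\tag{3}$$
This is a fixed-batch bound of the kind known from [6]. It shows that an oracle choosing $L$ in hindsight has regret at most $(1+\gamma)^2\mathrm{OPT}_{2\kappa}$.

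**Reconciling the suffixes.** The next lemma is the core of the paper.

**Lemma 2.** *If Lemma 1(a) holds and $\kappa\ge8(d+1)k$, then (2) is feasible for every sequence of learner actions.*

*Proof.* Suppose that (2) is infeasible.

*Step 1: a small certificate.* Let $c(\theta,j)=H(\theta)-b_j(\theta)$, which is positively homogeneous in $\theta$. The constraints are the closed halfspaces $\langle\mu,\theta\rangle\ge c(\theta,j)$. Since $M$ is compact, finitely many of them already have no common point in $M$. By the minimax theorem, some convex combination of these is violated by every $\mu\in M$. Absorbing the weights into the vectors, we obtain pairs $(\theta_i,j_i)_{i\le m}$ with
$$\sum_ic(\theta_i,j_i)>H\Big(\sum_i\theta_i\Big).\tag{4}$$
Call such a family a certificate. Take one with $m$ minimal and write $c_i=c(\theta_i,j_i)$.

Suppose that $\sum_i\beta_i\theta_i=0$ with $\beta\ne0$. Choose the sign of $\beta$ so that $\sum_i\beta_ic_i\ge0$, and, if this sum is zero, so that some $\beta_i$ is negative. If some $\beta_i$ is negative, replace each $\theta_i$ by $(1+s\beta_i)\theta_i$, with $s>0$ the largest value that keeps all factors nonnegative. This preserves (4) and eliminates a vector, contradicting minimality.

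Hence $\beta\ge0$ and $\sum_i\beta_ic_i>0$. The family $(\beta_i\theta_i,j_i)$ is then a certificate whose vectors sum to zero, and minimality forces every $\beta_i>0$. Thus every nonzero linear dependency has full support, so the space of dependencies has dimension at most one. We may therefore assume that
$$m\le d,\qquad\text{or}\qquad m=d+1\ \text{ and }\ \sum_i\theta_i=0 .$$

Normalize so that $\sum_i\|\theta_i\|=1$, and order the pairs so that $j_1\le\dots\le j_m$. Set $j_i'=j_{\min(i,d)}\le j_i$. The set $I$ of values taken by the $j'_i$ has at most $d$ elements. Let $V=\sum_i\|\theta_i\|/L_{j'_i}$. Then
$$\frac1N\le V\le2\sum_i\frac{\|\theta_i\|}{L_{j_i}}.\tag{5}$$
The upper bound is immediate if $m\le d$. If $m=d+1$, it follows from $\|\theta_{d+1}\|\le\sum_{i\le d}\|\theta_i\|$ and $L_{j_d}\ge L_{j_i}$ for $i\le d$.

*Step 2: telescoping into conflicts.* Let $\phi_i=\theta_i+\dots+\theta_m$, $\phi_{m+1}=0$ and $g_i=g_{\theta_i,\phi_{i+1}}$. Then $\sum_iP_Ng_i=\sum_iH(\theta_i)-H(\phi_1)$, so (4) says that
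$$\sum_iP_Ng_i>\sum_ib_{j_i}(\theta_i).\tag{6}$$
Apply Lemma 1(a) to $g_i$ with $L=L_{j'_i}$. Since $mN^{-2}\le1/N\le V$, we get
$$\sum_iP_Ng_i\le(1+\gamma)^2\sum_{j\in I}P_{L_j}G_j+2\kappa V,\qquad G_j=\sum_{i:\,j_i'=j}g_i.\tag{7}$$

*Step 3: charging the conflicts to the learner.* Fix $j\in I$. The indices $i$ with $j'_i=j$ form an interval $[a,b]$. Telescoping, nonnegativity and subadditivity give
$$G_j(X_t)=\sum_{i=a}^b\Delta_t(\theta_i)+\Delta_t(\phi_{b+1})-\Delta_t(\phi_a)\le\sum_{i\ge a}\Delta_t(\theta_i).$$
At most $(d+1)k$ rounds are deleted in computing the values $\tau_{L_j}(\theta_i)$, $i\le m$. On those rounds we use the bound $G_j\le2\sum_{i=a}^b\|\theta_i\|$ instead. Thus
$$P_{L_j}G_j\le\sum_{i:\,j'_i\ge j}\tau_{L_j}(\theta_i)+2(d+1)k\sum_{i=a}^b\frac{\|\theta_i\|}{L_j}.$$
Now sum over $j\in I$. Each $\theta_i$ is charged at no more than $d$ distinct indices $j$, all at most $j_i$. Using $(1+\gamma)^2\cdot2(d+1)k\le\kappa$ in (7), we obtain
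$$\sum_iP_Ng_i\le(1+\gamma)^2\sum_iS_d\big(\tau_{L_1}(\theta_i),\dots,\tau_{L_{j_i}}(\theta_i)\big)+3\kappa V .$$
By (5), the right side is at most $\sum_ib_{j_i}(\theta_i)$. This contradicts (6). ∎

**The regret bound.** Feasibility now gives the guarantee directly.

**Theorem 1 (Simultaneous suffix guarantee).** *For every $\mathcal D$, $\theta^*$ and learner, with probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$\rho(\tilde\pi)\le\min_{j\le J}\Big\{(1+\gamma)^4S_d\big(\bar\varepsilon(L_1),\dots,\bar\varepsilon(L_j)\big)+\frac{14\kappa}{L_j}\Big\}.$$
*In particular, if every length is a candidate,*
$$\rho(\tilde\pi)\le\min_{L\le N}\Big\{(1+\gamma)^4\,d\,\eta(L)+\frac{14C_0\,d\log(N/\delta)}{\gamma L}\Big\}.$$

*Proof.* Work on the event of Lemma 1. By (1) and Lemma 1(b),
$$\rho(\tilde\pi)\le(1+\gamma)\big(H(\theta^*)-\langle\mu,\theta^*\rangle+1/N\big)+\kappa/N.\tag{8}$$
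By Lemma 2, $\mu$ satisfies (2). Taking $\theta=\theta^*$ and using Lemma 1(c),
$$H(\theta^*)-\langle\mu,\theta^*\rangle\le(1+\gamma)^3S_d\big(\bar\varepsilon(L_1),\dots,\bar\varepsilon(L_j)\big)+\frac{4d}N+\frac{6\kappa}{L_j}.$$
Substitute this into (8) and use $8d+2\le\kappa$. ∎

For example, suppose that the learner becomes optimal with $L$ rounds left, after behaving arbitrarily. The observer then has regret $\tilde O(d/L)$ without being told $L$.

**Remark 1.** The greedy arm for $w$ has probability at least $1/K$ under $\pi_w$. Hence the deterministic policy $\arg\max_{x\in X}\langle x,w\rangle$, which has the form used in [1], has regret at most $K\rho(\tilde\pi)$.

**Computation.** We do not claim that (2) can be solved efficiently. At the cost of one more copy of the learner's regret, it can be replaced by a tractable problem.

**Theorem 2 (Efficient observer).** *There is an observer that solves polynomially many explicit convex programs of size polynomial in $N,K,d,1/\gamma,\log(1/\delta)$ and, with probability at least $1-\delta$, satisfies for all $j\le J$*
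$$\rho(\tilde\pi)\le(1+\gamma)^5\big(\min\{d,j\}+1\big)\,\eta(L_j)+O\Big(\frac{d^2J^2\log^2(N/\delta)}{\gamma^3L_j}\Big).$$

The proof is in Appendix A.2. For geometrically spaced candidates, $J=O(\log N)$.

## 6 Lower Bounds and the Exact Price

### 6.1 A Learner That Runs One Trial at a Time

**Theorem 3 (Lower bound).** *Let $\gamma\in(0,1/4]$, $B\ge1$ and $Q=\lceil2dB/\gamma^2\rceil$. Suppose that $1\le m\le d$ and $Q^m\le N$. There are a two-armed context distribution, a deterministic learner and parameters $\theta^0,\dots,\theta^m$ with the following property. Every observer, even one that knows the distribution and the learner's algorithm, has*
$$\mathbb E\big[\rho(\tilde\pi)/\mathrm{OPT}_B\big]\ge(1-4\gamma)m$$
*under at least one of these parameters.*

*Proof.* *The instance.* For $i\le m$, a context of type $i$ is $\{0,e_i\}$ and has probability $p_i=\gamma Q^{1-i}$. With the remaining probability, both arms have feature $0$. Rewards are noiseless.

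Let $W_1$ be the last $Q$ rounds, and let $W_i=\{t:Q^{i-1}\le N-t<Q^i\}$ for $2\le i\le m$. Add all earlier rounds to $W_m$. On type $i$, the learner plays $e_i$ if $t\in W_i$ or if $e_i$ has previously earned a positive reward. Otherwise it plays $0$. Thus it gives each new arm a trial period and keeps the arm if it pays. With $c=p_m/2$, set
$$\theta^0=-\sum_{i\le m}\frac c{p_i}e_i,\qquad\theta^j=e_j\quad(1\le j\le m).$$
All of these have norm at most $1$.

Couple the instances through common contexts and common observer randomness. Let $u_j$ be the probability that the policy returned under $\theta^0$ plays $e_j$ on type $j$.

*The observer must copy each trial.* Let $E_j$ be the event that type $j$ occurs during $W_j$ and never afterwards. At most $Q^{j-1}$ rounds follow $W_j$, and $p_j|W_j|\ge\gamma(Q-1)\ge1/\gamma$. Hence
$$\Pr(E_j^c)\le\gamma+e^{-1/\gamma}\le2\gamma.$$

On $E_j$, the logs under $\theta^0$ and $\theta^j$ coincide. Under $\theta^j$, on this event, the learner's rule is optimal throughout the last $Q^j$ rounds, so $\mathrm{OPT}_B\le B/Q^j$. Therefore
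$$\frac{\rho(\tilde\pi)}{\mathrm{OPT}_B}\ge\frac{p_j(1-u_j)Q^j}B\ge\frac{2d}\gamma(1-u_j).$$
If the expected ratio under some $\theta^j$ with $j\ge1$ is at least $d$, we are done. Otherwise $\mathbb E[(1-u_j)\mathbf 1_{E_j}]\le\gamma/2$, and so $\mathbb Eu_j\ge1-3\gamma$ for every $j$.

*The copies add up.* Under $\theta^0$ every trial fails, and exactly one trial is running in each round. Thus $\varepsilon_t=c$ for all $t$. Since $B/N\le B/Q^m=2Bc/(\gamma Q)\le\gamma c$, we have $\mathrm{OPT}_B\le(1+\gamma)c$. The observer's regret is $c\sum_ju_j$. Its expected ratio is therefore at least $m(1-3\gamma)/(1+\gamma)\ge(1-4\gamma)m$. ∎

**Remark 2.** The learning curve in this construction is constant under $\theta^0$. Under $\theta^j$ it is non-increasing whenever type $j$ occurs in $W_j$. The learner's total regret can also be made small. If $\lceil\sqrt N\rceil Q^m\le N$, stretch the windows by $\lceil\sqrt N\rceil$ and divide each $p_i$ by the same number. The proof is unchanged, and on all these instances the learner's expected regret over the first $t$ rounds is at most $\sqrt t$.

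### 6.2 The Price

**Corollary 1.** *Let $\lambda=42C_0\,d\log^2N$ and $2\lambda\le B\le N$. Then*
$$\Big(1-\frac4{\log N}\Big)\min\Big\{d,\Big\lfloor\frac{\log N}{\log(B\lambda)}\Big\rfloor\Big\}\le A(d,N,B)\le\Big(1+\frac1{\log N}\Big)^4\min\Big\{d,\Big\lfloor\frac{\log N}{\log(B/\lambda)}\Big\rfloor\Big\}+\frac1N .$$
*In particular:*

1. *For fixed $d$ and $2\lambda\le B=N^{o(1)}$, $A(d,N,B)\to d$ as $N\to\infty$.*
2. *For fixed $d$ and $\beta\in(0,1)$ with $1/\beta\notin\mathbb N$, $A(d,N,N^\beta)\to\min\{d,\lfloor1/\beta\rfloor\}$.*
3. *Uniformly over $d$ with $\lambda^3\le N$, $A(d,N,\lambda^2)=\Theta\big(\min\{d,\ \log N/\log(d\log N)\}\big)$.*

*Proof.* Take $\gamma=1/\log N$. In Theorem 3 we then have $Q\le B\lambda$, which gives the lower bound.

For the upper bound take $\delta=N^{-2}$, so that $14\kappa=\lambda$. Let $q=B/\lambda\ge2$, and use the candidates $L_j=\lceil q^j\rceil$ for $1\le j\le J=\lfloor\log_qN\rfloor$. Let $L$ attain $\mathrm{OPT}_B$.

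If $L<q$, then $\mathrm{OPT}_B\ge\lambda\ge2\ge\rho(\tilde\pi)$. Otherwise $j=\lfloor\log_qL\rfloor$ satisfies $L_j\le L\le qL_j$. With probability at least $1-\delta$, Theorem 1 then gives
$$\rho(\tilde\pi)\le(1+\gamma)^4\min\{d,J\}\,\eta(L)+B/L\le(1+\gamma)^4\min\{d,J\}\,\mathrm{OPT}_B.$$
The ratio never exceeds $2N/B\le N$, so the failure event contributes at most $1/N$ to its expectation. ∎

### 6.3 Selecting a Cutoff Is Not Enough

A *cutoff rule* chooses $L$ as an arbitrary function of the whole log and then fits a policy to the last $L$ rounds. We require only one property of the fit. On contexts of the form $\{0,e_i\}$, it plays $e_i$ with probability at most $1/2$ unless $e_i$ was chosen in a strict majority of the type-$i$ rounds of the suffix. Softmax regression with a ridge or norm penalty has this property. So do its greedy version and the 0–1 empirical risk minimizer of [1], when ties go to the arm $0$.

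**Proposition 1.** *For $d=K=2$, every cutoff rule has $\mathbb E[\rho(\tilde\pi)/\mathrm{OPT}_B]\ge\sqrt N/(64B)$ on some instance with a non-increasing learning curve.*

*Proof.* Let $n=\lceil\sqrt N\rceil$. Give type 2 probability $p=1/(4n)$ and type 1 probability $1-p$. The learner always plays $e_2$ on type 2. On type 1, it plays $e_1$ in the last $n$ rounds and $0$ before them.

The log is the same under $\theta^*=e_1$ and $\theta^*=e_2$, and both learning curves are non-increasing. The benchmark is at most $B/n$ under $e_1$ and equals $B/N$ under $e_2$.

With probability at least $1/2$, the last $2n$ contexts all have type 1. On this event, choosing $L\ge2n$ gives regret at least $(1-p)/2\ge1/4$ under $e_1$. Choosing $L<2n$ gives regret at least $p/2$ under $e_2$. In either case the two ratios sum to at least $\sqrt N/(16B)$. Taking expectations and the larger of the two terms proves the claim. ∎

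By contrast, Corollary 1 gives Algorithm 1 a ratio of at most $2+o(1)$ on these instances.

## 7 Conclusion

An observer can compete with the oracle burn-in without rewards and without assumptions on the learner. In fixed dimension the optimal asymptotic factor is $d$, and selecting a single cutoff cannot attain it.

Our benchmark is the oracle's regret guarantee, which its realized regret may beat on benign instances. We have not optimized the dependence of the estimation term on $d$ and $\log N$. It also remains open whether the extra unit in Theorem 2 is necessary for efficient observers.

## A Theoretical Details

### A.1 Proof of Lemma 1

Let $Z_t\in[0,u]$ be adapted, with conditional means $z_t$. By convexity,
$$\mathbb E[e^{\pm\gamma Z_t/u}\mid\mathcal F_{t-1}]\le\exp\big((e^{\pm\gamma}-1)z_t/u\big).$$
Apply Markov's inequality to the resulting supermartingales, and use $e^\gamma-1\le\gamma(1+\gamma)$ and $1-e^{-\gamma}\ge\gamma/(1+\gamma)$. On any fixed suffix, each of the inequalities
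$$\sum Z_t\le(1+\gamma)\sum z_t+\frac{ux}\gamma,\qquad\sum z_t\le(1+\gamma)\sum Z_t+\frac{2ux}\gamma\tag{9}$$
then fails with probability at most $e^{-x}$.

*Parts (a) and (b).* Let $\nu=N^{-2}$. Take $\nu$-nets of the balls of radii $1$ and $N^2$, each of size at most $(3N^4)^d$. For a suitable $x=O(d\log(N/\delta))$, with probability at least $1-\delta/2$, (9) holds on every suffix for every $g_{\theta,\phi}$ and $f_w$ indexed by net points.

For net points, chaining the two inequalities with $u=2\|\theta\|$ gives
$$P_Ng_{\theta,\phi}\le(1+\gamma)^2P_Lg_{\theta,\phi}+\frac{10\|\theta\|x}{\gamma L}.$$
Rounding $(\theta,\phi)$ to the net changes $g_{\theta,\phi}$ by at most $4\nu$. For general parameters, the error term is therefore at most $20\nu+10(\|\theta\|+\nu)x/(\gamma L)$. This proves (a).

The Jacobian of $w\mapsto\bar x_w(X)$ is the covariance matrix of a random vector in the unit ball. Hence $f_w\in[0,2]$ is $1$-Lipschitz in $w$. Both inequalities in (b) follow, with error at most $4x/(\gamma L)+3\nu$.

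*Part (c).* Now let $x=\log(4N^2/\delta)$. Apply the first inequality of (9) to $Z_t=\min\{\Delta_t(\theta^*),u\}$, for every $L$ and every integer power of two $u\in[1/N,2]$. There are at most $2N^2$ such pairs, so all these inequalities hold with probability at least $1-\delta/2$.

If $L\le k$, then $\tau_L(\theta^*)=0$. Otherwise let $v$ be the $k$-th largest value of $\Delta_t(\theta^*)$ in the suffix. If $v<1/N$, then $\tau_L(\theta^*)\le1/N$. If $v\ge1/N$, choose $u$ with $v\le u<2v$. Then
$$L\tau_L(\theta^*)+\frac{ku}2\le\sum_{t>N-L}Z_t\le(1+\gamma)L\bar\varepsilon(L)+\frac{ux}\gamma .$$
Since $k\ge2x/\gamma$, part (c) follows. ∎

### A.2 Proof of Theorem 2

Work on the event of Lemma 1. Put
$$s=Jk,\qquad k'=\lceil4ds^2/\gamma\rceil,\qquad\kappa'=\kappa+8(d+1)k'=O\big(d^2J^2\gamma^{-3}\log^2(N/\delta)\big).$$
Let $b'_j$ be the tolerances defined with $(k',\kappa')$ in place of $(k,\kappa)$. Compute $\mu_j=P_N\bar x_{w_{L_j}}\in M$ for each $j$. Lemma 2 applies with $(k',\kappa')$, and $\langle\mu_j,\theta\rangle\le H(\theta)$. Hence some $\mu^\circ\in M$ satisfies
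$$\langle\mu_j-\mu^\circ,\theta\rangle\le b'_j(\theta)\quad\text{for all }\theta,\ j.\tag{10}$$

**A family of polytopes.** For a set of rounds $Z$, let $C_j(Z)$ consist of all sums $\sum_ty_t$ such that $y_t=0$ for $t\in Z$ and, for $t\notin Z$,
$$y_t\in c_t(\alpha)\operatorname{conv}(X_t-\hat x_t),\qquad c_t(\alpha)=(1+\gamma)^2\sum_{i\le j}\frac{\alpha_i\mathbf 1[t>N-L_i]}{L_i}.$$
Here $\alpha$ ranges over vectors in $[0,1]^j$ with $\sum_i\alpha_i\le d$. Writing $y_t$ as a nonnegative combination with total weight $c_t(\alpha)$ describes this polytope by polynomially many linear constraints. Its support function is
$$(1+\gamma)^2S_d\Big(\frac1{L_i}\sum_{t>N-L_i,\ t\notin Z}\Delta_t(\theta)\ :\ i\le j\Big).$$
When $|Z|\le k'$, this is at least $b'_j(\theta)-6\kappa'\|\theta\|/L_j$.

**Sensitivities.** Given vectors $(y_t)$, the sensitivity of round $t$ is the value of the linear program
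$$\max\Big\{\langle y_t,\theta\rangle:\sum_{t'}|\langle y_{t'},\theta\rangle|\le1\Big\}.$$
It is standard that sensitivities sum to at most $d$ [19, 20]. Indeed, Auerbach's lemma gives a basis $(v_i)$ of $\operatorname{span}\{y_t\}$ whose vectors and coordinate functionals all have norm one for the norm $\theta\mapsto\sum_t|\langle y_t,\theta\rangle|$. The sensitivity of $t$ is then at most $\sum_i|\langle y_t,v_i\rangle|$, and summing over $t$ gives at most $d$.

**The algorithm.** To test $\mu\in M$ at index $j$, start with $Z=\emptyset$ and make $s+1$ passes through the following two steps.

1. Project $\mu_j-\mu$ onto $C_j(Z)$, obtaining a point $\sum_ty_t$ and a residual $z$. If $\|z\|>7\kappa'/L_j$, reject and return $\theta=z/\|z\|$.
2. Add to $Z$ every round whose sensitivity exceeds $\gamma/(4s)$.

Start from any $\mu\in M$. Whenever a test rejects, replace $\mu$ by the projection of $\mu+\theta/N$ onto $M$. Stop when all $J$ tests accept, or after $4N^2+1$ updates. Return $\pi_w$ with $w=\mathrm{Fit}_N(\mu)$.

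**Termination.** Each pass adds at most $4ds/\gamma$ rounds to $Z$, so $|Z|\le k'$ at every projection. On a rejection, $\langle\mu_j-\mu,\theta\rangle$ exceeds the support function of $C_j(Z)$ at $\theta$ by $\|z\|$. Hence
$$\langle\mu_j-\mu,\theta\rangle>b_j'(\theta)+\kappa'/L_j.$$
With (10), this gives $\langle\mu^\circ-\mu,\theta\rangle\ge1/N$. The update therefore decreases $\|\mu-\mu^\circ\|^2$ by at least $N^{-2}$. This quantity starts at no more than $4$, so all tests accept after at most $4N^2$ updates.

**Accuracy.** Consider an accepting test at index $j$. Let $Z^*$ be the set of rounds deleted in computing the values $\tau_{L_i}(\theta^*)$, $i\le j$, with the original trimming level $k$. Then $|Z^*|\le s$.

Rounds already in $Z$ have sensitivity zero, so the $s+1$ sets of high-sensitivity rounds are disjoint. One of them therefore misses $Z^*$. For that pass, put
$$u_t=\langle y_t,\theta^*\rangle,\qquad U=\sum_t\max\{u_t,0\},\qquad S=S_d\big(\tau_{L_1}(\theta^*),\dots,\tau_{L_j}(\theta^*)\big).$$
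Since $u_t\le c_t(\alpha)\Delta_t(\theta^*)$, the rounds outside $Z^*$ contribute at most $(1+\gamma)^2S$ to $U$.

If $\sum_tu_t>0$, then $\sum_t|u_t|\le2U$. The rounds in $Z^*$ then contribute at most $s\cdot\frac\gamma{4s}\cdot2U=\gamma U/2$, which gives $U\le(1+\gamma)^3S$. Whatever the sign of $\sum_tu_t$, it follows that
$$\langle\mu_j-\mu,\theta^*\rangle\le(1+\gamma)^3S+7\kappa'/L_j .$$
By Lemma 1(b) and (3),
$$H(\theta^*)-\langle\mu_j,\theta^*\rangle=P_Nf_{w_{L_j}}\le(1+\gamma)^3\bar\varepsilon(L_j)+5\kappa/L_j .$$
Finally, Lemma 1(c) gives $S\le(1+\gamma)\min\{d,j\}\,\eta(L_j)+d/N$. Adding the last two displays and substituting into (8) proves the theorem. ∎
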